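# Limits of Memoryless Asynchronous Pricing in Large-Scale Coupled Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Niu and Li showed that marginal-cost pricing solves coupled resource allocation problems under total asynchrony when the absolute row sums of the cost Hessian are at most ω < 1 times the smallest user curvature. We ask how much any other memoryless price rule can gain, given full knowledge of the cost. For curvatures in [1, κ] and an interior optimum, the best local maximum-norm modulus that can be guaranteed for all system sizes is exactly (κ−1)ω/(2κ−(κ+1)ω). For every ω > 1 and κ > 1, we construct a quadratic cost for which no continuous rule from three broad classes converges, locally and uniformly over schedules, for all quadratic utilities. The classes are the o-minimal (e.g., semialgebraic) rules, the rules driven by the pricing residual, and the rules with a prescribed bound on overshoot. With unrestricted coupling, the curvature uncertainty that these rules tolerate among n users (n a power of two) is of order exactly 1/√n.**

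## I. Introduction

When the cost of serving a set of users does not split into per-user terms, each price must respond to the demands of all users. In a large system these demands arrive late and out of order. Niu and Li [1] gave a rule that tolerates this: the provider moves each price toward the current marginal cost. Their Proposition 2 shows that the undamped rule is a maximum-norm contraction if each absolute row sum of the cost Hessian is smaller than the curvature of the corresponding utility.

Their model allows much more than this rule uses. Under their locality assumption, the provider knows the whole cost function and may compute any function of the prices and the returned demands. If it also knew the curvatures of quadratic utilities, it could reach the optimal price in one step, however strong the coupling. One might therefore expect a better rule, or good curvature estimates, to remove the row-sum condition.

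We give three results on how far such improvements can go. Let the curvatures lie in $[1,\kappa]$, and let $\omega$ bound the row sums.

*First*, for $\omega<1$ and an interior optimum, we find the best local maximum-norm modulus over all memoryless rules. With no upper bound on curvature, the modulus $\omega$ of [1] improves to $\omega/(2-\omega)$ and no further.

*Second*, for every $\omega>1$ and $\kappa>1$, one quadratic cost defeats all continuous rules that are o-minimal, are driven by the pricing residual, or have overshoot below a prescribed bound. Each such rule fails, for some quadratic utilities, to converge uniformly over asynchronous schedules, even locally. Yet on the same cost, the synchronous rule of [1] contracts the Euclidean norm by a factor as small as we like.

*Third*, when the coupling is unrestricted, these rules need to know the curvatures to a relative accuracy of order $1/\sqrt n$, and this accuracy suffices near an interior optimum. The lower bound is proved for $n$ a power of two.

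Sec. II defines the model, and Sec. III presents the rules. Sec. IV states the lower bounds, and Sec. V constructs the costs behind them. Sec. VI discusses related work, and Sec. VII concludes. The longer proofs are in the appendices.

## II. Asynchronous Pricing in a Coupled System

Following [1], we consider

$$\max_{x\in X}\ \sum_{i=1}^n U_i(x_i)-C(x),\qquad X=[0,1]^n. \tag{1}$$

All functions are increasing and twice continuously differentiable, and $C$ is convex. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ for the Euclidean and spectral norms. We assume

$$1\le -U_i''\le\kappa,\qquad \|\nabla^2C\|\le\omega, \tag{2}$$

where $1<\kappa\le\infty$. We put $a=1/\kappa$ and call $\omega$ the *coupling*. In this normalization, condition (22) of [1] holds for all admissible utilities when $\omega<1$.

At price $p_i$, user $i$ returns the demand $x_i(p_i)=\arg\max_{z\in[0,1]}U_i(z)-p_iz$. If $x^*$ solves (1), the optimal price $p^*=\nabla C(x^*)$ satisfies $x(p^*)=x^*$. We adopt the locality assumption of [1].

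**Assumption 1:** Prices are updated by a map $T(p)=F(p,x(p))$. The *rule* $F:\mathbb R^n\times X\to\mathbb R^n$ may depend on $C$ and $\kappa$, but not on the utilities.

We use the totally asynchronous model [2, Ch. 6] invoked in [1]. A *run* starts from a finite history $p(t_0),\dots,p(0)$. At each time $t\ge0$, each price is either left unchanged or updated by

$$p_i(t+1)=T_i\big(p_1(\tau^i_1(t)),\dots,p_n(\tau^i_n(t))\big),\qquad t_0\le\tau^i_j(t)\le t. \tag{3}$$

Every price is updated infinitely often, and $\tau^i_j(t)\to\infty$. Any argument, including the $i$th, may be stale. The rule always sees a demand together with the price that produced it.

Time is measured in *epochs*. Let $t_{k+1}$ be the first time from which on every price is the output of an update that read only times $\ge t_k$. Let $E_k(h)$ be the supremum of $\|p(t)-p^*\|$ over all $t\ge t_k$ and all runs whose history lies within $h$ of $p^*$. A rule *converges asynchronously* on an instance if $E_k(h)\to0$ for some $h>0$. This notion is local in the starting prices and uniform over schedules. If

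$$\|T(p)-p^*\|\le\alpha\|p-p^*\| \tag{4}$$

holds within distance $h$ of $p^*$, with *modulus* $\alpha<1$, then induction gives $E_k(h)\le\alpha^kh$.

For a fixed cost, a *quadratic instance* is a choice of quadratic utilities that satisfy (2) and have $x^*\in Y:=(1/3,2/3)^n$. A rule has *overshoot at most $M$* if there is $h_0>0$ such that $E_0(h)\le Mh$ for all $h\le h_0$ and all quadratic instances.

## III. Algorithms

### A. Marginal-Cost Pricing

Algorithm 1 of [1] is

$$T(p)=(1-\gamma)p+\gamma\nabla C(x(p)). \tag{5}$$

Demands are 1-Lipschitz by (2). Hence, for $\gamma=1$ and $\omega<1$, this rule has modulus $\omega$ and overshoot 1.

### B. The Midpoint Rule

The provider can do better by anticipating how demands will react. Away from the constraints, each demand falls at a rate between $a$ and $1$. Let $\mu=(1+a)/2$. Given $(p,x)$, the *midpoint rule* sets

$$\hat x=\arg\max_{z\in X}\Big\{p^{\mathsf T}z-\frac{\|z-x\|_2^2}{2\mu}-C(z)\Big\},\qquad F(p,x)=\nabla C(\hat x). \tag{6}$$

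Apart from its treatment of the constraints, this is Tseng's alternating minimization step [3]. It serves here to show that our lower bounds are attained. Define

$$\alpha^*=\frac{(1-a)\,\omega}{2-(1+a)\,\omega}. \tag{7}$$

**Proposition 1:** The midpoint rule has the following properties.

(a) If $\omega<1$, then (4) holds with $\alpha=\alpha^*$ whenever $x(p)$ and $x^*$ are interior to $X$. If also $\kappa=\infty$, it holds for all $p$ and $x^*$.

(b) For any coupling, if $x^*$ is interior, then (4) holds with $\alpha=\sqrt n\,(1-a)/(1+a)$ whenever $\sqrt n\,\|p-p^*\|<\operatorname{dist}(x^*,\partial X)$.

*Proof:* See Appendix A. ∎

### C. Regular Rules

Assumption 1 alone cannot exclude convergence, because a real number can hide a record of the past.

**Proposition 2:** Drop the constraint $x\in X$, and let $C$ be a convex quadratic. Some rule, not required to be continuous, converges asynchronously on all quadratic instances.

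*Proof:* See Appendix A. ∎

Our lower bounds do not rely on the constraints, so they must exclude such encodings. We call a rule *regular* if it is continuous and satisfies at least one of the following conditions.

- **(R1)** $F$ is definable in an o-minimal expansion of the real field [4].
- **(R2)** $F(p,x)=p+\Phi(\nabla C(x)-p)$ for some map $\Phi:\mathbb R^n\to\mathbb R^n$.

Class (R1) contains all semialgebraic rules. By Wilkie's theorem [5], it also contains every rule given by a finite formula built from arithmetic, comparisons, exponentials, logarithms and minimization. Class (R2) allows an arbitrary nonlinear preconditioner of the residual. For a strictly convex quadratic cost, (5), (6) and the dual gradient method are all regular.

## IV. Limits on Convergence

### A. The Optimal Modulus when ω < 1

**Theorem 1:** Let $0<\omega<1$, $1<\kappa\le\infty$ and $0<\varepsilon<\alpha^*$. For some $n$ there is a quadratic cost with coupling $\omega$ such that the following hold for every rule $F$.

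(a) For every $h>0$, there are a quadratic instance and a price $p$ with $0<\|p-p^*\|\le h$ and
$$\|T(p)-p^*\|\ge(\alpha^*-\varepsilon)\|p-p^*\|.$$

(b) Suppose that $F(\nabla C(y),y)=\nabla C(y)$ for all $y\in Y$, and that $F$ is differentiable at one of these points. Then some quadratic instance has $\liminf_{h\to0}E_k(h)/h\ge(\alpha^*-\varepsilon)^k$ for all $k$.

*Proof:* See Appendix B. ∎

Part (a) needs no regularity and matches Proposition 1(a). Part (b) shows that, for differentiable rules, the bound limits the actual rate per epoch. A change of norm cannot evade it.

### B. Impossibility when ω > 1

Call a cost *$(\kappa,M)$-hard* if both of the following hold.

- No regular rule converges asynchronously on all quadratic instances.
- No continuous rule with overshoot at most $M$ does so.

The first statement places no restriction on overshoot.

**Theorem 2:** For all $\omega>1$, $\kappa>1$, $M\ge1$ and $\varepsilon>0$, there is, for some $n$, a $(\kappa,M)$-hard quadratic cost whose Hessian $H$ is positive definite, with $\|H\|=\omega$ and $\|H\|_2\le\varepsilon$.

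*Proof:* See Appendix B. ∎

On this cost, the synchronous iteration (5) with $\gamma=1$ multiplies $\|p-p^*\|_2$ by at most $\varepsilon$ in every step. The difficulty thus comes from asynchrony combined with an arbitrarily small uncertainty about curvature.

### C. The Tolerable Uncertainty in Curvature

**Theorem 3:** If $\kappa\le1+2/\sqrt n$, then for every convex cost the midpoint rule has overshoot 1 and converges asynchronously whenever $x^*$ is interior. Conversely, for every $M\ge1$ there is a constant $c_M$ with the following property. If $n$ is a sufficiently large power of two and $\kappa\ge1+c_M/\sqrt n$, then some quadratic cost with Hessian eigenvalues $1$ and $3$ is $(\kappa,M)$-hard.

*Proof:* See Appendix B. ∎

## V. Quadratic Programming: The Hard Instances

Fix $b\in[a,1)$ with $b>0$, and a symmetric positive definite matrix $H$. Let
$$C(x)=(\|H\|+1/b)\,\mathbf 1^{\mathsf T}x+\tfrac12x^{\mathsf T}Hx.$$
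For $y\in Y$ and $d\in[b,1]^n$, *instance $(y,d)$* has the utilities

$$U_j(z)=p_j^*z-\frac{(z-y_j)^2}{2d_j},\qquad p^*=\nabla C(y). \tag{8}$$

All these functions are increasing on their domains, the curvatures lie in $[1,\kappa]$, and the optimum is $y$. With $D=\operatorname{diag}(d)$, the demand is the projection of $y-D(p-p^*)$ onto $X$. Define
$$B(d)=(I+HD)^{-1}H=(H^{-1}+D)^{-1}.$$

### A. Indistinguishable Instances

We rotate the demand lines of some users about their observed points and track the optimal price.

**Lemma 1:** Let $d$ and $d'$ agree outside a set $S$, and let $e\in\mathbb R^n$. Put

$$\Delta=B(d')(D'-D)e,\qquad y'=y+(D'-D)e-D'\Delta. \tag{9}$$

If $y'\in Y$, then instance $(y',d')$ has optimal price $p^*+\Delta$. It returns the same demands as $(y,d)$ at every price $q$ with $q_S=p_S^*+e_S$.

*Proof:* We have $H(y'-y)=(I+HD')\Delta-HD'\Delta=\Delta$. Also,
$$y'-D'(q-p^*-\Delta)=y-D(q-p^*)+(D'-D)(e-q+p^*),$$
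and the last term vanishes. ∎

### B. Amplifiers

We want small rotations to add up to a large change in one optimal price, while the optimal prices of the rotated users barely move.

Call $H$ a *$(b,K)$-amplifier* if there are an integer $m$ with $n\le2^m$ and, for each user $i$, a set $S_i$ of $m$ other users, such that every $B=B(d)$ with $d\in[b,1]^n$ satisfies

$$(1-b)\sum_{j\in S'}|B_{ij}|\ge K\quad\text{for all }S'\subseteq S_i\text{ with }|S'|\ge m/2, \tag{10}$$

$$(1-b)\sum_{j\in S_i}|B_{lj}|\le\tfrac14\quad\text{for all }l\in S_i. \tag{11}$$

**Proposition 3:** If $H$ is a $(b,K)$-amplifier with $K\ge\max\{640,\,2M+2\}$, then $C$ is $(\kappa,M)$-hard.

*Proof:* See Appendix C. ∎

The idea is as follows. If a rule converges, some price is the first to be determined to accuracy $h$, at a stage when every price can still be wrong by $h$. A counting argument yields two indistinguishable instances in which this happens to the same user. Amplification places that user's two optimal prices at least $2h$ apart.

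**Lemma 2:** Let $\omega,\eta>0$.

(a) There is a positive definite $H$ with $\|H\|=\omega$ such that, for each $i$, some vector $v$ satisfies $v_i=\|v\|=1$ and $\|Hv+\omega v\|\le\eta$.

(b) If $1/\omega<b<1$, then for every $K$ there is a $(b,K)$-amplifier with $\|H\|=\omega$ and $\|H\|_2\le\eta$.

**Lemma 3:** Fix $K>0$. If $n=2m$ is a sufficiently large power of two and $b=1-32K/\sqrt m$, there is a $(b,K)$-amplifier with eigenvalues $1$ and $3$.

*Proof:* Both lemmas are proved in Appendix C. ∎

## VI. Related Work

Chazan and Miranker [6] proved that a linear iteration with matrix $J$ converges under all asynchronous schedules exactly when the entrywise absolute value $|J|$ has spectral radius below 1. Nested boxes give the general sufficient condition [2], and Üresin and Dubois [7] proved a converse for finite data domains. We use these boxes in Appendix C. Later work includes sharper rates for pseudo-contractions [8], an analysis of asynchronous Richardson iterations [9], and a counterexample for asynchronous dual communication in a primal-dual method [10]. These results analyze a given iteration or family of iterations. In our setting, every single instance admits a rule that converges in one step, so a lower bound must use the fact that one rule serves many instances.

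Saari and Simon [11] and Saari [12] proved impossibility results for whole classes of price mechanisms. They treat synchronous mechanisms in general exchange economies, whereas our instances are easy to solve synchronously. Jaggard et al. [13] proved asynchronous non-convergence for broad classes of historyless dynamics with several stable states. Our instances have a unique equilibrium.

Comparing two indistinguishable instances is a standard method in oracle complexity [14]. The gap between a matrix and its entrywise absolute value, seen through walks on trees, also underlies walk-summability in Gaussian belief propagation [15]. Our sparse costs combine graphs of large girth [16] with the signings of Marcus, Spielman and Srivastava [17].

## VII. Concluding Remarks

Within the locality assumption of [1], the local modulus can be improved to $\alpha^*$ and no further. The coupling threshold 1 cannot be raised by regular rules, or by continuous rules whose overshoot is bounded independently of $n$.

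Three questions remain open. We do not know whether a continuous, irregular rule with overshoot growing in $n$ can converge beyond the threshold. We rule out convergence that is uniform over schedules, as the contraction analysis of [1] provides, and do not exhibit a single divergent run for each rule. Finally, our schedules reorder messages and may supply a stale value of the price being updated, so weaker forms of asynchrony may have different limits.

## Appendix A: Proofs of Sec. III

**Proof of Proposition 1:** Write $x=x(p)$, $e=p-p^*$, $e^+=T(p)-p^*$ and $\delta=(1-a)/2$. Under the hypotheses of either part, $x-x^*=-De$ for a diagonal $D$ with entries in $[a,1]$. By the optimality condition for (6), $\hat x$ is the projection onto $X$ of

$$x+\mu(p-T(p))=x^*+(\mu I-D)e-\mu e^+. \tag{12}$$

(a) Projection onto a box does not increase maximum-norm distances. Thus
$$\|e^+\|\le\omega\|\hat x-x^*\|\le\omega(\delta\|e\|+\mu\|e^+\|).$$
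Rearranging gives the modulus $\omega\delta/(1-\omega\mu)=\alpha^*$.

(b) The proximal map of $\mu C$ on $X$ sends $x+\mu p$ to $\hat x$ and $x^*+\mu p^*$ to $x^*$. It is nonexpansive, so $\|\hat x-x^*\|_2\le\delta\|e\|_2$, and $\hat x$ is interior. Then (12) gives
$$(\hat x-x^*)+\mu e^+=(\mu I-D)e.$$
The two terms on the left have a nonnegative inner product, because $C$ is convex. Hence $\mu\|e^+\|\le\mu\|e^+\|_2\le\delta\sqrt n\,\|e\|$. ∎

**Proof of Proposition 2:** Fix a bijection from $\mathbb R/\mathbb Q$ to $\mathbb R^2\times\{0,1,\dots\}$. Every real number then encodes a triple, and the numbers encoding any given triple are dense.

Given $(p,x)$, decode each $p_j$ as $(\tilde p_j,\tilde x_j,k_j)$. If, for every $j$, the points $(\tilde p_j,\tilde x_j)$ and $(p_j,x_j)$ determine a line of negative slope, let $\hat p$ be the optimal price for these demand lines. Otherwise let $\hat p=p$. Choose $F_i(p,x)\ne p_i$ within $2^{-k_i}$ of $\hat p_i$ so that it encodes $(p_i,x_i,k_i+1)$.

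For $k\ge1$, from time $t_k$ on, every price encodes a counter of at least $k$ and a true observation made at a different price. Updates that read only these prices compute $\hat p=p^*$. Hence $E_{k+1}(h)\le2^{-k}$. ∎

## Appendix B: Proofs of Sec. IV

For a set $Q$, define $\mathcal T(Q)=\prod_iT_i(Q)$. This operation preserves inclusions. Let $Q(h)$ be the closed cube of radius $h$ about $p^*$.

**Lemma 4:** Every $q\in\mathcal T^k(Q(h))$ occurs at a time $t\ge t_k$ in some run with history in $Q(h)$. In particular, $\|q-p^*\|\le E_k(h)$.

*Proof:* Put $V_k=\{q\}$. Working backward, choose finite sets $V_l\subseteq\mathcal T^l(Q(h))$ such that, for each $i$, the $i$th coordinate of every vector in $V_{l+1}$ lies in $T_i(V_l)$. Take $V_0$ as the history. Produce the vectors of $V_1,\dots,V_k$ in this order, one per step, with each update reading a vector of the preceding set. Then continue synchronously. By induction, $t_l$ is no later than the time at which $V_l$ begins. ∎

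**Proof of Theorem 1:** Since $\alpha^*$ is continuous in $a$, the case $\kappa=\infty$ follows from a large finite $\kappa$. So assume $a>0$ and take $b=a$. Put
$$g=1-a\omega+\eta,\qquad g'=1-\omega+\eta,\qquad \alpha_\eta=\frac{(1-a)(\omega-\eta)}{g+g'}.$$
Choose $\eta>0$ with $\alpha_\eta\ge\alpha^*-\varepsilon$, and take $H$ from Lemma 2(a). For a user $i$ and its vector $v$, let $u=(I+aH)v$ and $u'=(I+H)v$. Both are nonzero, and

$$\|u\|\le g,\quad \|u'\|\le g',\quad |u_i-u_i'|\ge\alpha_\eta(g+g'),\quad (I+H)u=(I+aH)u'. \tag{13}$$

(a) Apply Lemma 1 with $d=\mathbf 1$, $d'=a\mathbf 1$, $S$ the set of all users, and $e=su$ for a small $s>0$. Then $\Delta=s(u-u')$. The price $p=p^*+su$ has errors $su$ and $su'$ in the two instances. The demands coincide there, so the rule returns the same new price in both. By the triangle inequality, the two new errors have norms summing to at least
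$$\|\Delta\|\ge\alpha_\eta(\|su\|+\|su'\|).$$
One of the two instances therefore has the required ratio.

(b) Let $F_p$ and $F_x$ be the partial Jacobians at the point of differentiability $(\nabla C(y),y)$, and let $G=I-F_p$. Differentiating the assumed identity gives $F_x=GH$. On instance $(y,d)$, the Jacobian of $T$ at $p^*$ is therefore
$$J_d=I-G(I+HD).$$
By (13), $J_{\mathbf 1}u-J_{a\mathbf 1}u'=u-u'$. Row $i$ of this identity shows that the $i$th row sum of
$$N=\frac{g\,|J_{\mathbf 1}|+g'\,|J_{a\mathbf 1}|}{g+g'}$$
is at least $\alpha_\eta$. This holds for every $i$, so the Perron eigenvalue $\lambda$ of $N$ is at least $\alpha_\eta$.

Choose the $d_j$ independently, equal to $1$ with probability $g/(g+g')$ and to $a$ otherwise. Column $j$ of $J_d$ depends only on $d_j$. By multilinearity,
$$\mathbb E\det(\lambda I-|J_d|)=\det(\lambda I-N)=0.$$
So some $d$ has $\det(\lambda I-|J_d|)\le0$, and $|J_d|$ has a real eigenvalue of at least $\lambda$.

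For the linear map $J_d$, the $k$th box image of the unit cube has half-widths $|J_d|^k\mathbf 1$. It therefore contains a point of norm at least $\lambda^k$. Lemma 4 gives a run of the linear map that reaches this point. Scale its history by $h$, center it at $p^*$, and use the same schedule for $T$. Over these finitely many steps the linearization error is $o(h)$. Thus $E_k(h)\ge\lambda^kh-o(h)$. ∎

**Proof of Theorem 2:** Choose $b$ with $\max\{a,1/\omega\}<b<1$. Apply Lemma 2(b) with $\eta=\varepsilon$ and $K=\max\{640,2M+2\}$, and then Proposition 3. ∎

**Proof of Theorem 3:** If $\kappa\le1+2/\sqrt n$, then $\sqrt n(\kappa-1)/(\kappa+1)<1$, and Proposition 1(b) applies. For the converse, let $K=\max\{640,2M+2\}$ and $c_M=100K$. For large $n$, the value of $b$ in Lemma 3 satisfies $1/b\le1+64K/\sqrt m\le\kappa$. Proposition 3 completes the proof. ∎

## Appendix C: Proofs of Sec. V

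**Proof of Proposition 3:** By compactness, there is $\Lambda\ge1$ such that (9) gives $\|\Delta\|,\|y'-y\|\le\Lambda\|e\|$ for all $d,d'\in[b,1]^n$. If $d$ and $d'$ agree outside $S_i$ and $\|e\|\le h$, then (11) gives

$$|\Delta_l|\le h/4\qquad\text{for all }l\in S_i. \tag{14}$$

***Regular rules.*** Suppose that a regular rule converges asynchronously on every instance $(y,d)$.

Say that a price vector $q$ is *stalled at $j$* if $q_j$ lies in the closed interval between $p_j^*$ and $T_j(q)$. For $\sigma\in\{\pm1\}^{S_i}$, say that an instance *pins $(i,\sigma)$ at scale $h$* if $|q_i-p_i^*|<h$ for every $q$ such that

- $\|q-p^*\|\le\Lambda h$,
- $\sigma_j(q_j-p_j^*)\in[0,h]$ for all $j\in S_i$, and
- $q$ is stalled at every $j\notin S_i$.

*Step 1: Each instance pins some pair at every sufficiently small scale.*

The synchronous run from $p^*$ converges to $p^*$, so continuity gives $T(p^*)=p^*$. Choose $h_1$ with $E_k(h_1)\to0$, and define
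$$Q_0=Q(h_1),\qquad Q_{k+1}=Q_0\cap\mathcal T(Q_k).$$
By continuity and induction, these are nested compact boxes containing $p^*$. By Lemma 4 they shrink to $p^*$. Write $Q_{k,j}$ for the $j$th side of $Q_k$.

Let $\Lambda h\le h_1$. Let $k$ be the last index at which every $Q_{k,j}$ contains a point at distance $h$ from $p_j^*$. Some user $i$ then has $Q_{k+1,i}\subset(p_i^*-h,p_i^*+h)$. For $j\in S_i$, choose $\sigma_j$ with $p_j^*+\sigma_j[0,h]\subseteq Q_{k,j}$.

Let $q$ satisfy the three conditions above, so that $q\in Q_0$. Suppose $q\in Q_t$ with $t\le k$. For $j\notin S_i$, the interval $T_j(Q_t)$ contains $p_j^*$ and $T_j(q)$, and hence $q_j$. Thus $q_j\in Q_{t+1,j}$. If $t<k$, the same holds for $j\in S_i$, because $Q_k\subseteq Q_{t+1}$. Induction gives $q\in Q_k$, and then $q_i\in Q_{k+1,i}$, as required.

*Step 2: Pinning is locally independent of $y$.*

Let $\mathcal D$ be the set of vectors whose entries lie in the grid of 81 equally spaced points from $b$ to $1$. We claim that there are a nonempty open $Y'\subseteq Y$ and $h_2>0$ with the following property. For each $d\in\mathcal D$ and each $(i,\sigma)$, the statement "$(y,d)$ pins $(i,\sigma)$ at scale $h$" has a constant truth value on $Y'\times(0,h_2)$.

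Under (R2), no constraint is active when $e=q-p^*$ has norm below $1/3$. Then $T(q)-p^*=e+\Phi(-(I+HD)e)$, which does not involve $y$. In this case pinning is independent of $y\in Y$ at each fixed $h<1/(3\Lambda)$, though it may vary with $h$. Independence of $y$ at each fixed $h$ is all that we use below, and we assert constancy in $h$ only under (R1).

Under (R1), each of the finitely many statements is a first-order formula in $F$, and so describes a definable set of pairs $(y,h)$. We apply the cell decomposition theorem [4, Ch. 3] to these sets and to $Y\times\{0\}$. It partitions $\mathbb R^{n+1}$ into finitely many cells, each contained in or disjoint from each given set. The cells are graphs of continuous functions, and bands between consecutive graphs, over the cells of a finite partition of $\mathbb R^n$. Some open base cell meets $Y$. Over that cell, the zero function is one of the graphs. The band immediately above it contains a set $Y'\times(0,h_2)$, as claimed.

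*Step 3: Two very different slope vectors pin the same pair.*

Fix $y\in Y'$. Take $h<h_2$ so small that Step 1 applies to all $(y,d)$ with $d\in\mathcal D$, and all points within $\Lambda h$ of $y$ lie in $Y'$.

There are $n2^m\le4^m$ pairs $(i,\sigma)$, so one of them is pinned by at least a fraction $4^{-m}$ of the vectors $d$. By averaging, we can fix the entries outside $S_i$ so that at least $(81/4)^m$ choices on $S_i$ pin this pair. At most $2^m81^{m/2}=18^m$ choices differ from a given one in fewer than $m/2$ places. Since $18<81/4$, there are $d,d'\in\mathcal D$ that both pin $(i,\sigma)$, agree outside $S_i$, and differ on at least half of $S_i$.

*Step 4: The contradiction.*

Let $e$ vanish outside $S_i$, and let each $e_j$ with $j\in S_i$ range over $\sigma_j[h/4,3h/4]$. By (9) and (10), $\Delta_i$ then ranges over an interval of length
$$\frac h2\sum_{j\in S_i}|B(d')_{ij}|\,|d_j'-d_j|\ \ge\ \frac h2\cdot\frac K{80}\ \ge\ 4h.$$
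Choose $e$ with $|\Delta_i|\ge2h$. The point $y'$ of (9) lies in $Y'$, so by Step 2 the instance $(y',d')$ also pins $(i,\sigma)$ at scale $h$.

Fix $q_j=p_j^*+e_j$ for $j\in S_i$. By (14), both $\sigma_je_j$ and $\sigma_j(e_j-\Delta_j)$ lie in $[0,h]$. By Lemma 1, the instances $(y,d)$ and $(y',d')$ have the same map $T$ at all such $q$.

For $j\notin S_i$, let $R_j$ be the closed interval between $p_j^*$ and $p_j^*+\Delta_j$. Brouwer's theorem gives values $q_j\in R_j$ such that each $q_j$ is the projection of $T_j(q)$ onto $R_j$. This projection lies between $T_j(q)$ and any point of $R_j$. So $q$ is stalled at every $j\notin S_i$ in both instances. It is also within $\Lambda h$ of both optimal prices.

Pinning now gives $|q_i-p_i^*|<h$ and $|q_i-p_i^*-\Delta_i|<h$, which contradicts $|\Delta_i|\ge2h$.

***Continuous rules with overshoot at most $M$.*** Fix any $y\in Y$. We show that the rule does not converge asynchronously on $(y,\mathbf 1)$. Let $h>0$ be small.

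For each user $i$ and sign $s$, let $d'$ equal $b$ on $S_i$ and $1$ elsewhere. Put $e_j=-sh\operatorname{sgn}B(d')_{ij}$ on $S_i$, and $e_j=0$ elsewhere. Lemma 1 and (10) give an instance $(y',d')$ with $s\Delta_i\ge Kh$.

Start from the price that equals $p^*+e$ on $S_i$ and $p^*+\Delta$ elsewhere. By (14), it is within $2h$ of $p^*+\Delta$. Keep the prices in $S_i$ fixed and update the others synchronously. Every finite part of this sequence begins a valid run of $(y',d')$, so the sequence stays within $2Mh$ of $p^*+\Delta$. By Lemma 1, the map $T$ of $(y,\mathbf 1)$ generates the same sequence.

Let $\Omega_{i,s}$ be its set of limit points, which is nonempty and compact. Every $q\in\Omega_{i,s}$ satisfies
$$s(q_i-p_i^*)\ge(K-2M)h\ge2h.$$
Passing to a convergent subsequence of predecessors, we also find $\tilde q\in\Omega_{i,s}$ with $q_j=T_j(\tilde q)$ for all $j\notin S_i$.

Let $Z$ be the smallest box containing all $2n$ sets $\Omega_{i,s}$. Then
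$$Q(2h)\subseteq Z\subseteq Q\big((\Lambda+2M)h\big).$$
Each endpoint of its $j$th side equals $q_j$ for some $q$ in some $\Omega_{i,s}$. Here $j\notin S_i$, since otherwise $|q_j-p_j^*|\le h$. Both endpoints therefore lie in the interval $T_j(Z)$. Hence $Z\subseteq\mathcal T(Z)$, and so $Z\subseteq\mathcal T^k(Z)$ for all $k$.

Given any $h_1>0$, choose $h$ small enough that $Z\subseteq Q(h_1)$. Lemma 4 gives $E_k(h_1)\ge2h$ for all $k$. ∎

**Proof of Lemma 2:** We use two published results.

- For all $r,g\ge3$, there is an $r$-regular graph with girth at least $g$ and at most $4r^g$ vertices [16].
- Every bipartite $r$-regular graph has a $\pm1$ signing of its edges whose signed adjacency matrix has spectral norm at most $2\sqrt{r-1}$ [17].

Fix an integer $L\ge1$. Taking a bipartite double cover, we obtain a bipartite $r$-regular graph with girth greater than $4L$ and $n\le8r^{4L+1}$ vertices. Let $A$ be its signed adjacency matrix, and set
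$$H=\theta\,(A+3\sqrt r\,I),\qquad \theta=\frac{\omega}{r+3\sqrt r}.$$
Then $H$ is positive definite, $\|H\|=\omega$, and $\|H\|_2\le\epsilon_r:=5\omega/\sqrt r$.

Relative to a root $i$, each vertex at distance $t\in[1,2L]$ has one parent at distance $t-1$ and $r-1$ children at distance $t+1$. Below, $o(1)$ refers to $r\to\infty$ with $L$ fixed, uniformly over vertices and over $d$.

(a) For a vertex $l$ at distance $t\le L$ from $i$, let $s_l$ be the product of the entries of $-A$ along the shortest path from $i$ to $l$. Put $v_l=(1-t/L)s_l$, and $v_l=0$ at larger distances.

If $t<L$, each child contributes $-\theta s_l(1-(t+1)/L)$ to $(Hv)_l$. The parent and the diagonal contribute $o(1)$. Since $\theta r\to\omega$, we get $|(Hv+\omega v)_l|\le\omega/L+o(1)$. At distance $L$ only the parent contributes, and beyond it nothing does. Take $L>\omega/\eta$, and then $r$ large.

(b) Choose $L$ with $(1-b)(b\omega)^L/2>K$. Let $S_i$ be the set of vertices at distance $L$ from $i$. Then $m=r(r-1)^{L-1}$, so $n\le2^m$ for large $r$.

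For large $r$ we have $B=\sum_{t\ge1}(-HD)^{t-1}H$. Let $B'$ be the sum of the first $L$ terms. Then $\|B-B'\|_2\le2\epsilon_r^{L+1}$. By Cauchy–Schwarz, every row $l$ satisfies

$$\sum_{j\in S_i}|B_{lj}-B'_{lj}|\le2r^{L/2}\epsilon_r^{L+1}=2(5\omega)^L\epsilon_r=o(1). \tag{15}$$

For $j\in S_i$, the only walk of length at most $L$ from $i$ to $j$ is the shortest path. Thus $|B'_{ij}|\ge(b\theta)^L$. By (15), the left side of (10) is at least
$$(1-b)\frac m2(b\theta)^L-o(1)=\frac{(1-b)(b\omega)^L}2-o(1).$$
This proves (10) for large $r$.

For (11), consider the random walk with transition matrix $|H|/\omega$, started at $l\in S_i$. As long as it has moved only away from $i$, each of its first $L$ steps fails to do so with probability $(1+3\sqrt r)/(r+3\sqrt r)=o(1)$. So it is in $S_i$ at any given time $t\in[1,L]$ with probability $o(1)$. Hence
$$\sum_{j\in S_i}|B'_{lj}|\le\sum_{t=1}^L\sum_{j\in S_i}(|H|^t)_{lj}=o(1).$$
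Together with (15), this proves (11) for large $r$. Finally, take $r$ large enough that $\epsilon_r\le\eta$. ∎

**Proof of Lemma 3:** Let $W$ be an $m\times m$ Hadamard matrix divided by $\sqrt m$, and set
$$H=\begin{pmatrix}2I&W\\W^{\mathsf T}&2I\end{pmatrix}.$$
Its eigenvalues are $1$ and $3$, so $B_0:=(I+H)^{-1}H=(3I+H)/8$. Let $S_i$ be the half of the users that does not contain $i$.

For large $m$ we have $b\ge2/3$. Then $H^{-1}+D\succeq I$, and so $\|B\|_2,\|B_0\|_2\le1$. The identity $B-B_0=B(I-D)B_0$ gives $\|B-B_0\|_2\le1-b$. Thus every row of $B-B_0$ has absolute sum at most $(1-b)\sqrt m=32K$ on $S_i$.

For $j\in S_i$ we have $|(B_0)_{ij}|=1/(8\sqrt m)$. The left side of (10) is therefore at least
$$\frac{32K}{\sqrt m}\Big(\frac{\sqrt m}{16}-32K\Big)=2K-o(1).$$
The block of $B_0$ on $S_i\times S_i$ is $\tfrac58I$, so the left side of (11) is at most
$$\frac{32K}{\sqrt m}\Big(\frac58+32K\Big)=o(1).$$
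Both conditions hold for large $m$. ∎
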